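# The Cost of an Estimated Covariance for Arbitrary Estimators of Multivariate Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times p$ trend is observed with independent Gaussian error rows. Their covariance $\Sigma$ is estimated by an independent Wishart matrix with $m$ degrees of freedom, where $n,m\ge p$. Take any measurable rule that could be applied to the Cholesky-whitened data if $\Sigma$ were known. We prove that some estimator not using $\Sigma$ retains the fraction $m/(m+p+1)$ of this rule's gain over least squares, at every parameter value whose signal-to-noise ratio is at most a given $r\ge1$. The remainder in normalized risk is $O((np)^{-1/2}\{1+p^2\log(1+nr/m)\})$. The fraction is the one familiar from James–Stein and Efron–Morris estimation, and no larger fraction works for all $r$. For $r$ above an absolute constant, the worst-case cost of not knowing $\Sigma$ has order $\min\{1,\ p/m+p^{3/2}n^{-1/2}\log(1+nr/m)\}$, up to an additive $O((np)^{-1/2})$. The estimator is obtained by a minimax argument rather than by an algorithm.

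*AMS classification:* 62H12, 62C20, 62J05

*Keywords and phrases:* unknown covariance, studentization, multivariate linear model, Efron–Morris estimator, minimax regret, information density, random coding.

**1. Introduction.** Estimators of trend are commonly designed and analyzed as if the error covariance were known. This paper determines what it costs to give up that knowledge when nothing is assumed about the form of the estimator.

Let $X$ be an $n\times p$ data matrix with mean $\Xi$ and independent Gaussian rows, each with unknown positive definite covariance $\Sigma$. Let $S$ be an independent Wishart$(\Sigma,m)$ matrix. Throughout, $n\ge p$ and $m\ge p$. The risk of an estimator $\hat\Xi=\hat\Xi(X,S)$ is

$$R(\hat\Xi,\Xi,\Sigma)=(np)^{-1}\,\mathrm E\,\mathrm{tr}[(\hat\Xi-\Xi)\Sigma^{-1}(\hat\Xi-\Xi)']. \tag{1.1}$$

The least squares estimator $X$ has risk 1, and we call $1-R$ the *gain*.

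Write $\Sigma=T'T$, with $T$ upper triangular and positive on the diagonal. The whitened data are $U=XT^{-1}=\Theta+Z$, where $\Theta=\Xi T^{-1}$ and $Z$ has independent standard normal entries. A *rule* is any Borel map $\delta$ of $R^{n\times p}$ into itself. A statistician who knew $\Sigma$ could use $\delta(XT^{-1})T$, with risk

$$\rho(\delta,\Theta)=(np)^{-1}\mathrm E|\delta(\Theta+Z)-\Theta|^2. \tag{1.2}$$

Here $|\cdot|$ is the Frobenius norm. For $r\ge1$, put

$$D(r)=\{\Theta:|\Theta|^2\le npr\},\qquad \kappa=\frac{p+1}{m+p+1},\qquad \Lambda=p^2\log\Big(1+\frac{nr}m\Big). \tag{1.3}$$

Our first result is that for every rule $\delta$ there exists an estimator $\hat\Xi(X,S)$ with

$$1-R(\hat\Xi,\Xi,\Sigma)\ \ge\ \frac{m}{m+p+1}\,\{1-\rho(\delta,\Theta)\}-C\,\frac{1+\Lambda}{\sqrt{np}} \tag{1.4}$$

for every $\Sigma$ and every $\Theta\in D(r)$. The constant $C$ is absolute. We also prove that the fraction in (1.4) cannot be raised, and that the term $\Lambda/\sqrt{np}$ is unavoidable. Consequently, as $n\to\infty$ with $r$ above an absolute constant, every rule can be matched asymptotically without knowledge of $\Sigma$ if and only if

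$$p=o(m)\qquad\text{and}\qquad p^3\log^2(1+nr/m)=o(n). \tag{1.5}$$

The fraction in (1.4) is classical for estimators of the special form $X-G(X)\Sigma$, where $G$ does not involve $\Sigma$. Replacing $\Sigma$ by $S/(m+p+1)$ multiplies their gain by exactly $m/(m+p+1)$. For $p=1$, this calculation is due to James and Stein [13] and Stein [20]. It applies to the matrix estimator of Efron and Morris [9], and Bilodeau and Kariya [4] and Konno [15] developed wider classes of minimax estimators with unknown $\Sigma$. The calculation says nothing about thresholding, model selection, or general Bayes rules, in which $\Sigma$ enters nonlinearly.

Our starting point is Beran [3], who studied the affine rules $\delta(U)=UA$ with $p$ fixed. He showed that a consistent covariance estimator, as specified by his Condition C, may replace $\Sigma$ at no asymptotic cost, even when $A$ is chosen from the data. Gavish, Leeb and Romanov [10] found the optimal singular value shrinker after Wishart whitening, for signals of fixed rank in growing dimension. For an unknown scalar variance, Bellec [2] treated aggregation of affine estimators. Baraud, Giraud and Huet [1] treated selection among arbitrary estimators, with a leading constant larger than one and a term measuring how well the estimators are approximated by given linear spaces. We know of no earlier result that transfers the risk function of an arbitrary rule to the case of unknown covariance, even for $p=1$.

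The proofs use several established ideas. The upper bound rests on the link between Bayes risk and Fisher information (Brown [6]) and on the integration by parts behind de Bruijn's identity (Stam [19]; see also [11]). Up to constants, $\Lambda$ is the information that the data can carry about $p(p+1)/2$ nuisance parameters, as in Clarke and Barron [8] and in communication over an unknown matrix channel [22]. The lower bound uses random codes, whose transition from decodable to undecodable occupies a window of width $\sqrt{np}$ in log size [18] and has an all-or-nothing effect on squared error [17].

Section 2 states the upper bound. Section 3 gives the lower bounds and the criterion (1.5). Section 4 applies the results to the multivariate linear model. Proofs are in Section 5. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**2. Universal Risk Bound.** This section reduces the problem to a canonical form and states the main inequality.

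Write $S=\hat T'\hat T$ for the Cholesky factorization of $S$, and define

$$B=\hat TT^{-1},\qquad Y=X\hat T^{-1}=UB^{-1}. \tag{2.1}$$

By Bartlett's decomposition, $B$ is upper triangular and independent of $Z$. Its entries are independent, with $B_{ii}^2\sim\chi^2_{m-i+1}$ and $B_{ij}\sim N(0,1)$ for $i<j$. The estimators that are equivariant under the triangular group are

$$\hat\Xi_g=X-g(Y)\hat T,\qquad\text{with}\qquad R(\hat\Xi_g,\Xi,\Sigma)=(np)^{-1}\mathrm E|Z-g(Y)B|^2. \tag{2.2}$$

This risk depends only on $\Theta$. In canonical form, to know $\Sigma$ is to observe $B$ as well as $Y$.

**Theorem 2.1.** *Suppose that $n,m\ge p$ and $r\ge1$. For every rule $\delta$ there is an estimator $\hat\Xi$ of the form (2.2) such that, for every positive definite $\Sigma$ and every $\Theta\in D(r)$,*

$$R(\hat\Xi,\Xi,\Sigma)\le\kappa+(1-\kappa)\rho(\delta,\Theta)+C\,\frac{1+\Lambda}{\sqrt{np}}. \tag{2.3}$$

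For a nonempty set $D\subset D(r)$, let $\nu(D)=\inf_\delta\sup_{\Theta\in D}\rho(\delta,\Theta)$. Let $\nu_m(D)$ be the minimax value of (1.1) over all $\Theta\in D$ and all $\Sigma$.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, for every nonempty $D\subset D(r)$,*

$$\nu(D)\le\nu_m(D)\le\kappa+(1-\kappa)\nu(D)+C\,\frac{1+\Lambda}{\sqrt{np}}. \tag{2.4}$$

*Suppose that $n\to\infty$ and (1.5) holds. If one rule attains $\nu(D)+o(1)$ uniformly over a family of such sets $D$, then one estimator that does not use $\Sigma$ does the same.*

For the first inequality, fix $\Sigma=I_p$ and average the estimator over $S$. The other assertions follow from (2.3).

Three remarks clarify the theorem.

a) If $\delta(UO)=\delta(U)O$ for all orthogonal $O$, then every square root of $\Sigma$ gives the same estimator. This covers singular value shrinkage, including the known-covariance version of the adaptive estimator in [3].

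b) Substituting $S/m$ for $\Sigma$ does not achieve (2.3). Let $p=1$ and $\delta(U)=U\,1\{|U|^2>n+n^{2/3}\}$, so that $\rho(\delta,0)\to0$. If $m\to\infty$ with $m=o(n^{2/3})$, the substituted rule has risk tending to $1/2$ at the origin. For fixed $r$, the right side of (2.3) tends to zero there.

c) For a given prior, the construction is explicit. If $\Theta$ has a finitely supported prior on $D(r)$ and $f$ is the marginal density of $Y$, the proof shows that

$$g=-(m+p+1)^{-1}\nabla\log f \tag{2.5}$$

satisfies (2.3) on average over that prior. The minimax theorem then supplies the pointwise bound.

**3. Minimax Cost.** This section shows that both sources of loss in (2.3) are real. The first is already present for the Efron–Morris rule

$$\delta_{EM}(U)=U-(n-p-1)U(U'U)^{-1},\qquad n\ge p+2. \tag{3.1}$$

**Theorem 3.1.** *Fix $m\ge p$ and $0\le\kappa'<\kappa$. There is a finite $r$ such that*

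$$\liminf_{n\to\infty}\ \inf_{\hat\Xi}\ \sup_{\Theta\in D(r),\,\Sigma}\big[R(\hat\Xi,\Xi,\Sigma)-\kappa'-(1-\kappa')\rho(\delta_{EM},\Theta)\big]>0. \tag{3.2}$$

Thus no larger fraction in (1.4) is valid for all $r$, whatever vanishing remainder is allowed.

Define the *cost of an estimated covariance* by

$$\Delta=\Delta(n,p,m,r)=\sup_\delta\ \inf_{\hat\Xi}\ \sup_{\Theta\in D(r),\,\Sigma}\big[R(\hat\Xi,\Xi,\Sigma)-\rho(\delta,\Theta)\big]. \tag{3.3}$$

Points where $\rho$ is infinite are ignored. In (3.2) and (3.3), the infimum is over all estimators based on $(X,S)$, equivariant or not.

**Theorem 3.2.** *There is an absolute constant $r_0$ such that, for all $n,m\ge p$ and $r\ge r_0$,*

$$c\,\epsilon-\frac C{\sqrt{np}}\le\Delta\le C\,\epsilon+\frac C{\sqrt{np}},\qquad\text{where}\quad \epsilon=\min\Big\{1,\ \frac pm+\frac{p^{3/2}}{\sqrt n}\log\Big(1+\frac{nr}m\Big)\Big\}. \tag{3.4}$$

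**Corollary 3.3.** *Let $n\to\infty$, and let $p$, $m$ and $r$ depend on $n$ in any way such that $n,m\ge p$ and $r\ge r_0$. Then $\Delta\to0$ if and only if (1.5) holds.*

Some special cases follow.

a) For fixed $p$ and $r\ge r_0$, the criterion is simply $m\to\infty$, however slowly.

b) Since $\log(1+x)\le\sqrt x$, we have $\Lambda/\sqrt{np}\le(rp^3/m)^{1/2}$. For fixed $r\ge r_0$, the condition $p^3=o(m)$ therefore suffices however $n$ tends to infinity. It is necessary when $m$ and $n$ have the same order.

c) A bound on the signal-to-noise ratio cannot be dispensed with. If $np$ exceeds an absolute constant, then $\Delta\ge c$ for all sufficiently large $r$, no matter how large $m$ is. The bound may nevertheless be very weak. For fixed $p$, the remainder in (2.3) vanishes whenever $\log r=o(\sqrt n)$.

**4. Application to the Multivariate Linear Model.** Suppose that the $q\times p$ response matrix $Y_0$ has independent Gaussian rows with covariance $\Sigma$. Suppose that the columns of its mean $M$ lie in a known subspace of dimension $n$, where $n\ge p$ and $q-n\ge p$. Let the columns of $O_1$ and $O_2$ be orthonormal bases for this subspace and its complement. Then

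$$X=O_1'Y_0,\qquad S=Y_0'O_2O_2'Y_0 \tag{4.1}$$

are sufficient. They follow the model of Section 1 with $\Xi=O_1'M$ and $m=q-n$.

Assess a fit $\hat M$ by (1.1), with $\hat M-M$ in place of $\hat\Xi-\Xi$. Projecting a fit onto the regression space cannot increase its loss. Averaging a rule over the whitened residuals, whose distribution is known, cannot increase its risk. Theorems 2.1 and 3.2 thus give the following result.

**Corollary 4.1.** *Let $r\ge1$ and $m=q-n$. For every Borel map $\delta$, there is a fit depending only on $Y_0$ that satisfies (2.3) whenever $\mathrm{tr}(M\Sigma^{-1}M')\le npr$, where $\rho$ is the risk of $\delta(Y_0T^{-1})T$. For $r\ge r_0$, the corresponding worst-case cost satisfies (3.4).*

**Example.** Suppose that the trend is observed in $l\ge2$ independent replicates, so that $m=(l-1)n$. Fix $r\ge r_0$ and let $n\to\infty$. Then $\epsilon$ has order $\min\{1,p^{3/2}/(l\sqrt n)\}$, and

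$$\Delta\to0\quad\text{if and only if}\quad p^3=o(l^2n). \tag{4.2}$$

Take two replicates and $p$ of order $n^{2/5}$. The covariance estimator is consistent even in the Frobenius norm, because

$$\mathrm E|\Sigma^{-1/2}(S/m)\Sigma^{-1/2}-I_p|^2=p(p+1)/m\to0.$$

Yet some rules have risk functions that no data-based fit can approach uniformly.

**5. Argument Details.** Put $N=np$, $k=m+p+1$ and $d=p(p+1)/2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a real random variable, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Whenever $\Theta$ is random, it is independent of $(Z,B)$. The letter $f$ denotes the density indicated by its arguments. Thus, with $\phi$ the standard normal density,

$$f(y\mid B,\Theta)=(\det B)^n\phi(yB-\Theta).$$

**The Bartlett factor.** The density of $B$ is $\beta(b)\propto e^{-|b|^2/2}\prod_i b_{ii}^{m-i}$. On upper triangular matrices, the map $F\mapsto BF$ has Jacobian $J(B)=\prod_iB_{ii}^{p-i+1}$. We use the following facts:

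$$\mathrm E\,B'B=mI_p,\qquad \mathrm E(B'B)^2=mkI_p,\qquad |B|^2\sim\chi^2_{mp}, \tag{5.1}$$

$$\|\log\beta(B)\|_2+\|\log J(B)-\tfrac d2\log m\|_2\le Cp^2,\qquad \mathrm E\|B-\sqrt m\,I_p\|^8\le Cp^4. \tag{5.2}$$

Line (5.1) lists standard Wishart properties. For (5.2), the log density of a normal or $\chi_\nu$ variable, evaluated at that variable, is bounded in $L^2$ uniformly in $\nu\ge1$. So is $\log(\chi^2_\nu/\nu)$. Moreover,

$$\sum_i(p-i+1)\log\frac m{m-i+1}\le\sum_{j\le p}j\log\frac pj\le p^2.$$

The last bound in (5.2) follows by treating the diagonal entrywise and applying the Gaussian operator norm bound [21, Section 4.4] to the rest.

Let $B^*$ be an independent copy of $B$ and let $F=B^{-1}(B^*-B)$. There is an absolute $C_0\ge1$ such that, for $m\ge C_0p$,

$$\big\|\,\|F\|^2\big\|_2\le Cp/m,\qquad \|\mathrm{tr}F-\log\det(I_p+F)\|_2\le Cp/m. \tag{5.3}$$

The first bound follows from (5.2) and from $\mathrm E\|B^{-1}\|^8\le Cm^{-4}$, a consequence of [12, Proposition 10.4]. For the second, use

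$$0\le F_{ii}-\log(1+F_{ii})\le (B^*_{ii}-B_{ii})^2/(B_{ii}B^*_{ii}).$$

**Lemma 5.1.** *Suppose that $\mathrm E|\Theta|^4\le(Nr)^2$, and define*

$$\iota=\log\frac{f(Y\mid B)}{f(Y)},\qquad \iota^*=\log\frac{f(Y\mid B,\Theta)}{f(Y\mid\Theta)}.$$

*Then $\|\iota\|_2+\|\iota^*\|_2\le C(1+\Lambda)$.*

**Proof.** Direct integration, using the independence of $B$ and $\Theta$, gives

$$\mathrm Ee^{-\iota}=\mathrm Ee^{-\iota^*}=\mathrm Ee^{\iota-\iota^*}=1.$$

If $\mathrm Ee^V=1$, then $\mathrm P(V>t)\le e^{-t}$, so that $\|V_+\|_2\le\sqrt2$. It therefore suffices to bound $\|\iota^*_+\|_2$.

Substitute $b=B(I_p+F)$ in the integral that defines $f(Y\mid\Theta)$. This yields

$$e^{-\iota^*}=\int e^{-\ell(F)}\,\beta(B+BF)\,J(B)\,dF, \tag{5.4}$$

where

$$\ell(F)=n\{\mathrm{tr}F-\log\det(I_p+F)\}+\langle U'Z-nI_p,F\rangle+\tfrac12|UF|^2 .$$

Note that $\big\||U|^2\big\|_2\le CNr$.

Suppose first that $m\ge C_0nr$. Jensen's inequality in (5.4) gives $\|\iota^*_+\|_2\le\|\ell(F)\|_2$, with $F$ as in (5.3) and independent of $(\Theta,Z)$. Given $(\Theta,F)$, the middle term of $\ell$ has mean zero and variance at most $(|\Theta|^2+2N)\|F\|^2$. By (5.3),

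$$\|\ell(F)\|_2\le C\{Nrp/m+(Nrp/m)^{1/2}\}\le C(1+\Lambda).$$

Suppose next that $m<C_0nr$. Restrict (5.4) to the cube $|F_{ij}|\le a$, where $a=(4nr)^{-1/2}\le1/2$, and apply Jensen's inequality to the uniform distribution on this cube. Terms linear in $F$ average to zero. The average of $-\log(1+F_{ii})$ is at most $a^2$. The averages of $|UF|^2$ and $|BF|^2$ are at most $a^2p|U|^2$ and $a^2p|B|^2$. Hence

$$\iota^*\le\tfrac d2\log(nr)-\log J(B)-\log\beta(B)+a^2p\,(n+m+|U|^2+|B|^2).$$

The last term has $L^2$ norm at most $Cp^2$. By (5.2),

$$\|\iota^*_+\|_2\le\tfrac d2\,[\log(nr/m)]_++Cp^2\le C\Lambda.\qquad\square$$

**Proof of Theorem 2.1.** Begin with a finitely supported prior on $D(r)$. Define

$$H=\mathrm E(Z\mid U),\qquad \tilde G=\mathrm E(ZB'\mid Y,B)=HB',\qquad G=\mathrm E(ZB'\mid Y),$$

and put $Q=B(Z'Z-nI_p)B'$. Let $\partial_{ta}$ denote differentiation with respect to the $(t,a)$ entry of $y$. At $y=Y$,

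$$\frac{\nabla f(y\mid B,\Theta)}{f(y\mid B,\Theta)}=-ZB',\qquad \frac{\sum_t\partial_{ta}\partial_{tb}f(y\mid B,\Theta)}{f(y\mid B,\Theta)}=Q_{ab}. \tag{5.5}$$

The derivatives of $\phi$ are bounded and $B$ has all moments, so we may differentiate under the mixing integrals. The same formulas therefore hold for $f(y\mid B)$ and $f(y)$, with conditional expectations on the right. In particular, $G=-\nabla\log f(Y)$, and $g=G/k$ is the choice (2.5).

Because $U-H$ is the posterior mean of $\Theta$ given $U$, we have $\mathrm E|H|^2\ge N\{1-\mathrm E\rho(\delta,\Theta)\}$. Because $B$ is independent of $(H,Z)$, (5.1) gives

$$\mathrm E|Z-\tilde GB/k|^2=N-\frac mk\,\mathrm E|H|^2\le N\{\kappa+(1-\kappa)\mathrm E\rho(\delta,\Theta)\}. \tag{5.6}$$

It remains to replace the unobservable $\tilde G$ by $G$. Let $A=\tilde G-G$ and $P=BB'/k$. Expand the squares and use $\mathrm E\langle ZB',A\rangle=\mathrm E|A|^2$ to obtain

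$$\begin{aligned}\mathrm E|Z-GB/k|^2-\mathrm E|Z-\tilde GB/k|^2&=k^{-1}\mathrm E\{2|A|^2-\mathrm{tr}(APA')-2\,\mathrm{tr}(APG')\}\\&\le\frac2k\,\mathrm E|A|^2+\frac2k\,|\mathrm E\,\mathrm{tr}(APG')|.\end{aligned} \tag{5.7}$$

We evaluate both terms with the following fact. If a $C^1$ vector field and its divergence are both integrable, then the divergence has integral zero.

The variable $\log f(Y\mid B)=n\log\det B+\log f(U)$ is in $L^2$. By Lemma 5.1, so is $\log f(Y)$. The fact thus applies to the field $(\log f)\nabla f$ for each of these two densities. With (5.5), it gives

$$\mathrm E|\tilde G|^2=-\mathrm E[\mathrm{tr}Q\,\log f(Y\mid B)],\qquad \mathrm E|G|^2=-\mathrm E[\mathrm{tr}Q\,\log f(Y)].$$

Now $\mathrm E|A|^2=\mathrm E|\tilde G|^2-\mathrm E|G|^2$, and $\mathrm E(\mathrm{tr}Q)^2=2Nmk$ by (5.1). Lemma 5.1 yields

$$\mathrm E|A|^2=-\mathrm E[\iota\,\mathrm{tr}Q]\le Ck\sqrt N(1+\Lambda). \tag{5.8}$$

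For the cross term, let $\bar P(y)=\mathrm E(P\mid Y=y)$. Differentiation gives $\partial_{ta}\bar P=-\mathrm E(A_{ta}P\mid Y=y)$. The field with $(t,a)$ component $\sum_b\bar P_{ab}\,\partial_{tb}f(y)$ therefore has divergence

$$f(y)\,\mathrm E\{\mathrm{tr}(APG')+\mathrm{tr}(\bar PQ)\mid Y=y\}.$$

The field and its divergence are integrable. Since $\mathrm EQ=0$,

$$\mathrm E\,\mathrm{tr}(APG')=-\mathrm E\,\mathrm{tr}[\{\bar P-(m/k)I_p\}Q].$$

By (5.1),

$$\mathrm E|P-(m/k)I_p|^2=mp(p+1)/k^2,\qquad \mathrm E|Q|^2\le2n\,\mathrm E|B|^4\le6nm^2p^2.$$

Also $\Lambda\ge p^2\log(1+p/m)\ge p^3/(2m)$. The Cauchy–Schwarz inequality now gives

$$k^{-1}|\mathrm E\,\mathrm{tr}(APG')|\le C\sqrt N\,(p^3/m)^{1/2}\le C\sqrt N(1+\Lambda). \tag{5.9}$$

Together, (5.6)–(5.9) show that (2.3) can be achieved on average over any finitely supported prior.

Let $b(\Theta)$ denote the right side of (2.3), and consider only points of $D(r)$ where it is finite. If there are none, there is nothing to prove. Otherwise fix one such point $\Theta_0$. The risk (2.2) is nonnegative and convex in $g$. By the minimax theorem for a finite parameter set, for every finite set of points and every $\eta>0$, some $g$ has risk at most $b+\eta$ at all these points.

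Work in the Hilbert space with squared norm $\mathrm E_{\Theta_0}|g(Y)B|^2$. Norm convergence implies convergence almost everywhere along a subsequence. By Fatou's lemma, the set of $g$ whose risk at $\Theta$ is at most $b(\Theta)+\eta$ is closed. Being convex, it is weakly closed. For $\Theta=\Theta_0$ it is also bounded, hence weakly compact. These sets have the finite intersection property, so they have a common element. That element satisfies (2.3). $\square$

**A random trend bound.** For a prior on $\Sigma$, let $s=p^{-1}\mathrm E\,\mathrm{tr}\,\Sigma$. Let $v$ be the Bayes risk for estimating $\Sigma$ from $S$ under the loss

$$p^{-1}\mathrm{tr}[(\hat\Sigma-\Sigma)\Sigma^{-1}(\hat\Sigma-\Sigma)'].$$

The Bayes estimator is $\hat\Sigma_*=\{\mathrm E(\Sigma^{-1}\mid S)\}^{-1}$, and $v=s-p^{-1}\mathrm E\,\mathrm{tr}\,\hat\Sigma_*$.

**Lemma 5.2.** *Suppose that $n\ge p+2$, $0\le\kappa'\le1$, and $(1+r/2)^{-1}I_p\le\Sigma\le I_p$ with prior probability one. For every estimator, the supremum in (3.2) is at least $v-\kappa's-C_r\,p/n$, where $C_r$ depends only on $r$.*

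**Proof.** Given $\Sigma$, let the rows of $\Xi$ be independent $N_p(0,I_p-\Sigma)$. Then $X$ is a standard normal matrix independent of $(\Sigma,S)$, and $\mathrm E(\Xi\mid X,S,\Sigma)=X-X\Sigma$. This predictor has mean loss $1-s$. The Bayes estimator based on $(X,S)$ is $X-X\hat\Sigma_*$, with mean loss $1-s+v$.

The risk formula of [9] is

$$\rho(\delta_{EM},\Theta)=1-N^{-1}(n-p-1)^2\,\mathrm E\,\mathrm{tr}(U'U)^{-1}.$$

It lies in $[0,1]$ and has prior mean $1-s(n-p-1)/n$. The prior mean of the bracket in (3.2) is therefore at least $v-\kappa's-(p+1)/n$.

The variable $|\Theta|^2$ is stochastically smaller than $(r/2)\chi^2_N$, so $\mathrm P\{\Theta\notin D(r)\}\le e^{-cN}$. Condition the prior on $\Theta\in D(r)$. The new Bayes estimator is

$$\mathrm E(\Xi\Sigma^{-1}\mid X,S)\{\mathrm E(\Sigma^{-1}\mid X,S)\}^{-1},$$

with expectations taken under the conditioned prior. Its norm is at most $C_r\sqrt N$, so its loss under the original prior has $L^2$ norm at most $C_r$. By the Cauchy–Schwarz inequality, conditioning lowers the Bayes risk by at most $C_re^{-cN/2}$. It changes the mean of $\rho$ by at most $e^{-cN}$. Both amounts are at most $C_rp/n$. $\square$

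**Proof of Theorem 3.1.** Let $\Sigma^{-1}$ be Wishart$(aI_p,\nu)$, with real $\nu>p+1$. Conjugacy gives $\hat\Sigma_*=(a^{-1}I_p+S)/(\nu+m)$, and hence

$$s=\frac1{a(\nu-p-1)},\qquad v=\frac{p+1}{\nu+m}\,s. \tag{5.10}$$

Choose $\nu$ so close to $p+1$ that $v>\kappa's$. Condition this prior on $j^{-1}I_p\le\Sigma\le jI_p$ and let $j\to\infty$. The values of $s$ converge. For each $S$, the marginal densities and the minimal posterior expected losses also converge. By Fatou's lemma, $v>\kappa's$ continues to hold for some finite $j$.

Both $v$ and $s$ scale linearly with $\Sigma$, so we may rescale the conditioned prior to make $\Sigma\le I_p$. Lemma 5.2 then applies for some finite $r$ and proves (3.2). $\square$

The same lemma gives an absolute constant $C_1$ such that

$$\Delta\ge c\,p/m\qquad\text{whenever } n\ge C_1m. \tag{5.11}$$

To see this, let $\nu$ be a large fixed integer multiple of $m$ and let $a=5/(4\nu)$. Then $v\ge2p/(5\nu)$ by (5.10). The event $I_p\le\Sigma^{-1}\le\frac32I_p$ fails with probability at most $2e^{-c\nu}$ [21, Section 4.6]. The Bayes estimator for the prior conditioned on this event lies between $0$ and $I_p$. Its loss is at most $p^{-1}\mathrm{tr}(\Sigma+\Sigma^{-1})$, which has bounded $L^2$ norm under the original prior. The conditioned Bayes risk is thus at least

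$$2p/(5\nu)-Ce^{-c\nu/2}\ge p/(5\nu).$$

Lemma 5.2, with $r=1$ and $\kappa'=0$, now gives (5.11), because $\Delta$ is nondecreasing in $r$.

**A random coding bound.** Three lemmas establish the term $\Lambda/\sqrt N$. The first removes the random matrix $B$ from the loss.

**Lemma 5.3.** *For every finitely supported prior on $D(r)$,*

$$\mathrm E|\mathrm E(Z\mid U)-\mathrm E(Z\mid Y)|^2\le C(N\Delta+Np/m+1).$$

**Proof.** Let $H=\mathrm E(Z\mid U)$ and $\delta(U)=U-H$. Some estimator has risk at most $\rho(\delta,\Theta)+\Delta+1/N$ for every $\Sigma$ and every support point $\Theta$.

The triangular group is solvable and leaves both $\Theta$ and the loss invariant. By the Hunt–Stein theorem [5, 14], the same bound is attained by an equivariant estimator. Since the loss is convex, this estimator may be taken nonrandomized, and so has the form (2.2). Because $H=\mathrm E(Z\mid U,B)$, orthogonality gives

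$$\mathrm E|g(Y)B-H|^2\le N\Delta+1.$$

Let $\bar g$ be the projection of $\sqrt m\,g$ onto the ball of radius $2\sqrt N$, and let $W=m^{-1/2}B-I_p$. We have $gB-H=(\sqrt m\,g-H)(I_p+W)+HW$. Considering separately the cases $\|W\|\le1/2$ and $\|W\|>1/2$, we obtain

$$|\bar g-H|\le2|gB-H|+(4\sqrt N+2|H|)\|W\|+(|H|-2\sqrt N)_+ .$$

Here $W$ is independent of $H$, and $\mathrm E\|W\|^2\le Cp/m$ by (5.2). Jensen's inequality gives $\mathrm E|H|^2\le N$ and $\mathrm E(|H|-2\sqrt N)_+^2\le C$. Finally, $\mathrm E(Z\mid Y)=\mathrm E(H\mid Y)$ is at least as close to $H$ in mean square as is $\bar g(Y)$. $\square$

The next lemma constructs a prior under which $Y$ says little about $B$ unless $\Theta$ is also known.

**Lemma 5.4.** *There are absolute constants $r_0$, $C$ and $c_1\in(0,1)$ such that, if $r\ge r_0$ and $\Lambda\ge C$, some prior $\pi$ with finite fourth moment has the following properties:*

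*(i)* $\mathrm P\{\Theta\notin D(r)\}\le e^{-cN}$.

*(ii)* $\mathrm P(|Z-V|\le\sqrt N/4)\le e^{-N/2}$ *whenever $V$ is a function of $Y$ and of independent auxiliary variables.*

*(iii)* $\mathrm P(\iota^*-\iota\ge c_1\Lambda)\ge c_1$.

**Proof.** Let $F_0$ be uniform on the upper triangular matrices of operator norm at most $\frac12\sqrt{p/m}$. This set contains half of a cube of side $c/\sqrt m$, by the operator norm bound for independent bounded entries [21, Section 4.4]. Its volume is therefore at least $(c/\sqrt m)^d$.

Put $\Gamma=(I_p+F_0)^{-1}$ and $\tau=r/8$. The singular values of $\Gamma$ lie in $[2/3,2]$. Given $\Gamma$, let the rows of $\Theta$ be independent $N_p(0,\tau\Gamma'\Gamma-I_p)$. For $r_0$ large, this covariance lies between $I_p$ and $(r/2)I_p$. This proves (i) and the hypothesis of Lemma 5.1.

Given $(\Gamma,U,B)$, the matrix $Z$ is Gaussian with covariance at least one half of the identity. By Anderson's inequality, the probability in (ii) is at most $\mathrm P(\chi^2_N\le N/8)\le e^{-N/2}$.

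For (iii), write $I(\cdot\,;\cdot)$ for mutual information and $h$ for differential entropy. We have $U=\sqrt\tau\,Z_0\Gamma$, where $Z_0$ is standard normal and independent of $(\Gamma,B)$. We claim that

$$\mathrm E\iota=I(B;Y)\le Cp^2\min(1,n/m)\le C\Lambda/\log(1+r). \tag{5.12}$$

The last inequality follows from concavity of the logarithm.

For the first inequality, let $L=B(I_p+F_0)$. Since $Y=\sqrt\tau\,Z_0L^{-1}$, we have $I(B;Y)\le h(L)-h(L\mid B)$. The volume bound and (5.2) give $h(L\mid B)\ge-Cp^2$. Also $\mathrm E|L-\sqrt m\,I_p|^2\le Cp^2$, so the Gaussian maximum entropy bound gives $h(L)\le Cp^2$. This settles the case $m<C_0n$.

If $m\ge C_0n$, use instead $I(B;Y)\le I(B;Y\mid\Gamma)$. The latter is at most the mean Kullback–Leibler divergence between the laws of $Y$ given $(B,\Gamma)$ and given $(B^*,\Gamma)$. With $F$ as in (5.3), this mean equals

$$n\,\mathrm E\{\mathrm{tr}F-\log\det(I_p+F)+\tfrac12|\Gamma F\Gamma^{-1}|^2\}\le Cnp^2/m.$$

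This proves (5.12).

We next show that $\mathrm E\iota^*=I(B;Y\mid\Theta)\ge c\Lambda$. Suppose that $p\ge2$. Let $Y_j$ be column $j$ of $Y$, let $Y_{<j}$ be the matrix of preceding columns, and let $b_j=(B_{ij})_{i<j}$. The equation $YB=U$ reads

$$B_{jj}Y_j=\Theta_j+Z_j-Y_{<j}b_j.$$

Given $\Theta$, $Y_{<j}$ and the diagonal of $B$, the right side is Gaussian with covariance $I_n+Y_{<j}Y_{<j}'$. If all of $B$ is given, its covariance is $I_n$. By the chain rule,

$$I(B;Y\mid\Theta)\ge I(B;Y\mid\Theta,\mathrm{diag}\,B)=\tfrac12\sum_{j=2}^p\mathrm E\log\det(I_{j-1}+Y_{<j}'Y_{<j}).$$

Since $\Gamma$ and $B$ are triangular, Bartlett's decomposition for $Z_0$ gives

$$\mathrm E\log\det(Y_{<j}'Y_{<j})\ge(j-1)\log(cnr/m).$$

Apply Jensen's inequality for the convex function $\log(1+e^x)$ to the log eigenvalues. It follows that

$$I(B;Y\mid\Theta)\ge\tfrac14p(p-1)\log(1+cnr/m)\ge c\Lambda.$$

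If $p=1$, then

$$\log\big(|\langle Y,\Theta\rangle|/|\Theta|^2\big)=-\log B+\log\big|1+\zeta/|\Theta|\big|,$$

where $\zeta$ is standard normal and independent of $(B,\Theta)$. Given $\Theta$, the last term has second moment at most $C/|\Theta|^2$, and hence entropy at most $C-\log|\Theta|$. By (5.2), $h(\log B)\ge-\frac12\log m-C$. The entropy of an independent sum is at least that of either summand. Therefore

$$I(B;Y\mid\Theta)\ge\mathrm E\log|\Theta|-\tfrac12\log m-C\ge\tfrac12\log(nr/m)-C,$$

which is at least $\Lambda/4$ when $\Lambda$ is large.

In view of (5.12), a sufficiently large $r_0$ ensures that $\mathrm E(\iota^*-\iota)\ge c\Lambda$. Lemma 5.1 gives $\|\iota^*-\iota\|_2\le C\Lambda$. The Paley–Zygmund inequality, applied to the positive part, proves (iii). $\square$

**Lemma 5.5.** *There is an absolute constant $C_2$ such that, if $r\ge r_0$ and $C_2\le\Lambda\le\sqrt N$, then*

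$$\Delta+p/m\ge c\,\Lambda/\sqrt N.$$

**Proof.** We build a discrete prior whose support point can sometimes be identified from $U$ while having little posterior weight given $Y$. All densities below are computed under the prior $\pi$ of Lemma 5.4.

Let $u(\theta)$ be the Kullback–Leibler divergence of the law of $U$ given $\Theta=\theta$ from the marginal law of $U$. It is bounded on $D(r)$, because $0\le u(\theta)\le\frac12\mathrm E|\theta-\Theta|^2$. Define

$$a_0(\theta)=\log\frac{f(U\mid\theta)}{f(U)}-u(\theta),\qquad a_1(\theta)=\log\frac{f(Y\mid\theta)}{f(Y)}-u(\theta),$$

and abbreviate $a_i(\Theta)$ to $a_i$. Then $a_0-a_1=\iota^*-\iota$.

Given $\Theta$, the variable $a_0$ has mean zero, and its gradient in $Z$ is $\mathrm E(Z\mid U)-Z$. The Gaussian Poincaré inequality gives $\mathrm Ea_0^2\le N$. Define further

$$d_0=\int|\theta-\Theta|\,\pi(d\theta\mid U),\qquad d_1=|Z-\mathrm E(Z\mid\Theta,Y)|,$$

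$$\varphi=\pi\big(\{\theta\in D(r):a_1(\theta)\le a_1\}\mid Y\big).$$

We have $\mathrm Ed_0\le2\sqrt N$ and $\mathrm Ed_1\le\sqrt N$. The probability integral transform, applied conditionally on $Y$, gives $\mathrm P\{\Theta\in D(r),\ \varphi<x\}\le x$.

Put $K=20/c_1$, and let $\mathcal E$ be the event

$$\Theta\in D(r),\qquad a_0-a_1\ge c_1\Lambda,\qquad \max(|a_0|,d_0,d_1)\le K\sqrt N,\qquad \varphi\ge1/K. \tag{5.13}$$

By Lemma 5.4 and Markov's inequality, $\mathrm P(\mathcal E)\ge c_1-e^{-cN}-5/K\ge c_1/2$ when $C_2$ is large.

For real $t$, let $\mathcal C$ be an independent Poisson process on $D(r)$ with the finite intensity $e^{t+u(\theta)}\pi(d\theta)$. Give each point $\theta$ the mass $e^{-t-u(\theta)}$. The expected total mass is at most 1. For each nonempty realization, apply Lemma 5.3 to the normalized prior and multiply by the total mass. Then take expectations, using Mecke's formula [16, Theorem 4.1]: for a Poisson process of intensity $\mu$ and nonnegative $\psi$,

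$$\mathrm E\sum_{\theta\in\mathcal C}\psi(\theta,\mathcal C)=\int\mathrm E\,\psi(\theta,\mathcal C\cup\{\theta\})\,\mu(d\theta).$$

The result is

$$\mathrm E\big[|H_0-H_1|^2;\ \Theta\in D(r)\big]\le C(N\Delta+Np/m+1). \tag{5.14}$$

Here $\Theta\sim\pi$, and $(\Theta,Z,B)$ is independent of $\mathcal C$. The matrices $H_0$ and $H_1$ are the posterior means of the noise given $U$ and given $Y$, computed for the weighted prior on $\mathcal C\cup\{\Theta\}$. The two sets of posterior weights are proportional to $e^{a_0(\theta)}$ and $e^{a_1(\theta)}$.

Condition on $(\Theta,Z,B)$. Suppose that $\mathcal E$ holds and that $t$ lies in the interval

$$\mathcal I=[a_0-\tfrac23c_1\Lambda,\ a_0-\tfrac13c_1\Lambda].$$

Then both $e^{t-a_0}$ and $e^{a_1-t}$ are at most $\eta=e^{-c_1\Lambda/3}$.

First,

$$|H_0-Z|\le e^{-a_0}\sum_{\theta\in\mathcal C}e^{a_0(\theta)}|\theta-\Theta|.$$

The right side has conditional mean at most $e^{t-a_0}d_0\le K\eta\sqrt N$. Thus $|H_0-Z|\le\sqrt N/32$, except with probability at most $32K\eta$.

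Second,

$$H_1=\omega\,\mathrm E(Z\mid\Theta,Y)+(1-\omega)V,$$

where $\omega$ is the posterior weight of $\Theta$ given $Y$, and $V$ depends only on $(Y,\mathcal C)$. Set $V=0$ if $\mathcal C$ is empty. We bound $\omega$ by truncating the competing weights, as is done for importance sampling in [7]. The sum

$$\sum_{\theta\in\mathcal C}e^{a_1(\theta)}1\{a_1(\theta)\le a_1\}$$

has conditional mean $e^t\varphi$ and conditional variance at most $e^{a_1+t}\varphi$. By Chebyshev's inequality, it is at least $e^t\varphi/2$, except with probability at most $4K\eta$. In that case $\omega\le2K\eta$.

For $C_2$ large, the following three inequalities therefore hold together with conditional probability at least $1/2$:

$$|H_0-Z|\le\sqrt N/32,\qquad\omega\le1/2,\qquad\omega d_1\le\sqrt N/32.$$

If also $|V-Z|>\sqrt N/4$, they imply $|H_0-H_1|\ge\sqrt N/16$. Remove the conditioning and apply Lemma 5.4(ii) and (5.14). For every $t$,

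$$\tfrac12\mathrm P(\mathcal E,\ t\in\mathcal I)-e^{-N/2}\le C(\Delta+p/m+1/N). \tag{5.15}$$

On $\mathcal E$, the interval $\mathcal I$ has length $c_1\Lambda/3$ and lies within $|t|\le(K+1)\sqrt N$. Averaging (5.15) over this range of $t$ gives

$$\Delta+p/m\ge c\Lambda/\sqrt N-C/N.$$

The last term is absorbed when $C_2$ is large. $\square$

**Proof of Theorem 3.2.** The upper bound follows from Theorem 2.1, from $\kappa\le2p/m$, and from the bound $\Delta\le1$ supplied by least squares. The rule $\delta=0$ shows that $\Delta\ge0$.

For the lower bound, note that whenever $n/m$ is bounded by an absolute constant,

$$p/m\le C\Lambda/N. \tag{5.16}$$

There are three cases.

Suppose that $C_2\le\Lambda\le\sqrt N$. If $n\ge C_1m$, then (5.11) and Lemma 5.5 give $\Delta\ge c\epsilon$. If $n<C_1m$, then (5.16) gives $p/m\le(C/C_2)\Lambda/\sqrt N$. After enlarging $C_2$, Lemma 5.5 again gives $\Delta\ge c\epsilon$.

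Suppose that $\Lambda>\sqrt N\ge2C_2$. The cost $\Delta$ is nonincreasing in $m$. Indeed, a random rotation of $\hat T$, padded with zero rows, regenerates $m$ independent $N_p(0,\Sigma)$ vectors. Any number of these may be discarded, and convexity removes the randomization. Increasing $m$ by one reduces $\Lambda$ by at most a factor of two, so we may increase $m$ until $\sqrt N/2\le\Lambda\le\sqrt N$. The first case then gives $\Delta\ge c\ge c\epsilon$.

In the remaining case, either $\sqrt N<2C_2$ or $\Lambda<C_2$. The latter implies $n/m\le e^{C_2}$, so (5.16) applies. Either way $\epsilon\le C/\sqrt N$, and the lower bound follows from $\Delta\ge0$. $\square$

**6. Discussion.** For fixed $p$, $m$ and $r$, every rule can asymptotically keep the same fraction of its gain that Efron–Morris shrinkage keeps when $\Sigma$ is estimated. Identity (5.8) explains why. The score of the marginal density is almost the same whether or not $\Sigma$ is known. A Bayes correction to least squares is this score multiplied by $\Sigma$, and only the multiplier has to be estimated from $S$.

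When $p$ grows, knowledge of $\Sigma$ can carry enough information to change the score itself. For $r\ge r_0$, this has a nonvanishing effect on the worst-case risk once $p^2\log(1+nr/m)$ reaches the order $\sqrt{np}$. The rules that exhibit the effect are posterior means for random codes, and particular smooth rules may cost much less.

Two questions remain open. The estimator in Theorem 2.1 comes from a compactness argument, and we have no efficient way to compute it from $\delta$. Theorem 3.2 also leaves the order of $\Delta$ undetermined when $\epsilon$ is of order $(np)^{-1/2}$ or smaller.

**References**

[1] Y. Baraud, C. Giraud, and S. Huet, *Estimator selection in the Gaussian setting*, Ann. Inst. H. Poincaré Probab. Statist., 50 (2014), pp. 1092–1119.

[2] P. C. Bellec, *Optimal bounds for aggregation of affine estimators*, Ann. Statist., 46 (2018), pp. 30–59.

[3] R. Beran, *Superefficient estimation of multivariate trend*, Math. Methods Statist., 8 (1999), pp. 166–180.

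[4] M. Bilodeau and T. Kariya, *Minimax estimators in the normal MANOVA model*, J. Multivariate Anal., 28 (1989), pp. 260–270.

[5] J. V. Bondar and P. Milnes, *Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups*, Z. Wahrsch. Verw. Gebiete, 57 (1981), pp. 103–128.

[6] L. D. Brown, *Admissible estimators, recurrent diffusions, and insoluble boundary value problems*, Ann. Math. Statist., 42 (1971), pp. 855–903.

[7] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab., 28 (2018), pp. 1099–1135.

[8] B. S. Clarke and A. R. Barron, *Information-theoretic asymptotics of Bayes methods*, IEEE Trans. Inform. Theory, 36 (1990), pp. 453–471.

[9] B. Efron and C. Morris, *Empirical Bayes on vector observations: an extension of Stein's method*, Biometrika, 59 (1972), pp. 335–347.

[10] M. Gavish, W. Leeb, and E. Romanov, *Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices*, arXiv:2211.00986.

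[11] D. Guo, S. Shamai, and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005), pp. 1261–1282.

[12] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[13] W. James and C. Stein, *Estimation with quadratic loss*, In: Proc. Fourth Berkeley Symp. Math. Statist. Prob., 1, University of California Press, Berkeley (1961), pp. 361–380.

[14] J. Kiefer, *Invariance, minimax sequential estimation, and continuous time processes*, Ann. Math. Statist., 28 (1957), pp. 573–601.

[15] Y. Konno, *On estimation of a matrix of normal means with unknown covariance matrix*, J. Multivariate Anal., 36 (1991), pp. 44–55.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2017.

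[17] J. Niles-Weed and I. Zadik, *The all-or-nothing phenomenon in sparse tensor PCA*, In: Advances in Neural Information Processing Systems, 33 (2020).

[18] Y. Polyanskiy, H. V. Poor, and S. Verdú, *Channel coding rate in the finite blocklength regime*, IEEE Trans. Inform. Theory, 56 (2010), pp. 2307–2359.

[19] A. J. Stam, *Some inequalities satisfied by the quantities of information of Fisher and Shannon*, Inform. and Control, 2 (1959), pp. 101–112.

[20] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[22] L. Zheng and D. N. C. Tse, *Communication on the Grassmann manifold: a geometric approach to the noncoherent multiple-antenna channel*, IEEE Trans. Inform. Theory, 48 (2002), pp. 359–383.
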